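# Optimal Scaling Exponents for the Toy Model of Superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superposition is a leading explanation for why loss falls as a power of model width, but the toy model behind it has not been solved for power-law data. We determine the optimal width exponent of this model, a tied ReLU autoencoder of width $N$ whose $i$th feature is active with probability proportional to $i^{-\alpha}$. The exponent is $1$ for $\alpha\le1$, $(3\alpha-1)/2$ for $1\le\alpha\le5/3$, and $\alpha+1/3$ for $\alpha\ge5/3$. Our bounds match up to constants, except for a logarithmic gap at $\alpha=5/3$. This answers a question of Liu, Liu and Gore for the optimally fitted model. Their proposed exponent $2(\alpha-1)$ is the optimal one only at $\alpha=7/3$, and is unattainable beyond that value. For $\alpha>1$, untying the weights raises the exponent to $2\alpha-1$, which no other activation function improves, and allowing $r$ linear probes per feature raises it to exactly $(r+1)\alpha-1$. Our starting point is a leverage-score analysis of bottlenecked bigram models, which we extend to learned embeddings and nonlinear decoders.

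## 1 Introduction

Language-model loss decreases predictably with model size (Kaplan et al., 2020). One explanation is that a model stores the most frequent features of its data and ignores the rest. If frequencies follow a Zipf law with exponent $\alpha>1$, a budget of $N$ features leaves a loss of order $N^{-(\alpha-1)}$ (Michaud et al., 2023; Cabannes et al., 2024). Networks can, however, store more features than they have dimensions and use a nonlinearity to suppress the resulting interference. This is called superposition (Elhage et al., 2022).

Liu, Liu and Gore (2025) showed experimentally that superposition changes the scaling law of the standard toy model, and connected this observation to large language models. They asked when the loss is a power law in the width and what its exponent is, and left a rigorous solution open. How small can the loss be at a given width? Which features account for it? And does the answer come from the data, the activation function, or the tying of the weights? We address these questions at the global optimum.

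### 1.1 Contributions

**– The exponent of the tied model.** We find the optimal width exponent for every $\alpha\ge0$ (Theorem 2). The model is that of Liu et al., with trainable biases and one active feature per input on average. There are transitions at $\alpha=1$ and $\alpha=5/3$. For $\alpha\le1$ and a polynomial vocabulary of size at least $N^2$, the reported $1/N$ law holds with a correction of exact order $(\log N/\log\log N)^2$.

**– A lower bound for every embedding and activation.** A single fixed point $\nu$, computed from the frequencies, bounds the loss of every decoder that uses $r$ linear probes per feature (Proposition 1). The bound has order $N\nu^{r+1}$ and requires no power-law assumption.

**– Matching untied networks.** For Zipf frequencies this bound is attained up to constants (Theorem 1), and for $r=1$ an untied ReLU network attains it. Consequently, weight tying costs a polynomial factor whenever $\alpha>1$.

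### 1.2 Related work

**Leverage scores and capacity.** Enoch and Dohmatob (2026) study a linear bigram model with a random embedding of width $N$. They write its regret as a weighted sum of deficits $1-h_i$, where the leverage scores $h_i$ sum to at most $N$, and approximate $h_i$ by $p_i/(p_i+\nu)$ for a fixed point $\nu$. We take this accounting from their work. We use the numbers $p_i/(p_i+\nu)$ as sampling probabilities, and show that a leverage deficit forces an error even after an arbitrary nonlinearity. Related per-feature measures of capacity appear in Scherlis et al. (2022) and Borobia et al. (2026).

**Loss in superposition.** The closest work is Liu et al. (2025), whose exponents rest on experiments and a geometric ansatz. Guo et al. (2026) study the transition from partial to full representation. Cowsik et al. (2024) analyze a permutation-symmetric version of the model. Basu Roy Chowdhury and Weiner (2026) prove loss bounds for odd power activations without biases. Garg et al. (2026) study the dimension needed to read all sparse inputs linearly to a prescribed accuracy. See Shi et al. (2026) for a survey. We know of no earlier matching bounds for the ReLU model with Zipf frequencies.

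**Spherical codes.** A ReLU treats positive and negative overlaps differently, which leads to one-sided bounds on inner products. Our tied lower bounds adapt two known arguments to unequal frequencies and imperfect decoding. One combines the Welch (1974) bound with positivity of odd moments, as in the low-degree linear programming bounds (Delsarte et al., 1977). The other is the cubic trace argument for small codes of Balla (2023); see also Räty et al. (2023). Our tied networks use the maximal arcs of Denniston (1969), through their standard correspondence with two-weight codes (Calderbank and Kantor, 1986). They also use the polynomial codes of Kautz and Singleton (1964) and DeVore (2007).

**Sketching.** Our untied networks borrow repeated hashing from Count-Min (Cormode and Muthukrishnan, 2005), and the storage of three moments per bucket from singleton tests for data streams (Ganguly, 2007).

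## 2 Theoretical Setup

There are $d$ features, indexed by $[d]=\{1,\ldots,d\}$. We use the input distribution of Liu et al. (2025), at their default activation density of one.

**Assumption 1.** (i) **Zipf frequencies.** For some $\alpha\ge0$,
$$p_i=\frac{i^{-\alpha}}{H_{d,\alpha}},\qquad H_{d,\alpha}:=\sum_{j=1}^d j^{-\alpha}.$$
(ii) **Independent activations.** The input has coordinates $x_i=u_iv_i$, where $u_i\sim\mathrm{Bernoulli}(p_i)$ and $v_i\sim\mathrm{Uniform}(0,2)$ are all independent.

Feature $i$ is *active* if $u_i=1$. We write $p(I):=\sum_{i\in I}p_i$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha$ and, where they appear, on the parameters $r$ and $\gamma$ below. Statements using these symbols hold for all $N$ above a threshold that depends on the same parameters.

Let $T(m):=\sum_{i>m}p_i$. For $1\le m\le d/2$, comparison with an integral gives
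$$T(m)\asymp\begin{cases}1,&\alpha<1,\\ \log(d/m)/\log d,&\alpha=1,\\ m^{1-\alpha},&\alpha>1.\end{cases}\tag{1}$$
When $\alpha>1$, the upper bound holds for every $m\ge1$.

Let $\pi_0:=\prod_i(1-p_i)$. For every $J\subseteq[d]$,
$$\mathbb P(\text{the active set is exactly }J)\ge\pi_0\prod_{j\in J}p_j.\tag{2}$$
Concavity of $\log(1-p)$ gives $\pi_0\ge(1-p_1)^{1/p_1}$. Since $p_1\le1/(1+2^{-\alpha})$, we have $\pi_0\gtrsim1$.

### 2.1 The Tied ReLU Model

An embedding $\Omega\in\mathbb R^{d\times N}$ and a bias $b\in\mathbb R^d$ define the output and the loss
$$y=\mathrm{ReLU}(\Omega\Omega^\top x+b),\qquad L=\mathbb E\|y-x\|_2^2.$$
Our main object is $L_{\rm tied}(N)$, the infimum of $L$ over $\Omega$ and $b$.

**Previously reported scaling laws.** An optimal affine decoder leaves the loss $\sum_{i>N}\operatorname{Var}(x_i)\asymp T(N)$. For $\alpha>1$ this has exponent $\alpha-1$, as does the ReLU model without superposition. Under strong superposition, Liu et al. report an exponent near $1$ for small $\alpha$ and near $2(\alpha-1)$ for large $\alpha$. To explain the latter, they conjecture that about $N^2/2$ features form a nearly equiangular frame at negligible cost, leaving a loss of order $T(N^2/2)$.

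### 2.2 Untied and Multi-Probe Decoders

The *untied* model has output $y=\mathrm{ReLU}(U\Omega^\top x+b)$, with $U\in\mathbb R^{d\times N}$ free. Its optimal loss is $L_{\rm untied}(N)$.

More generally, an *$r$-probe network* has outputs
$$y_i=f_i(U_i\Omega^\top x),\qquad U_i\in\mathbb R^{r\times N},$$
where each $f_i:\mathbb R^r\to\mathbb R$ is an arbitrary measurable function. Its optimal loss is $L_r(N)$. One probe covers every choice of biases and coordinatewise activations, so
$$L_1(N)\le L_{\rm untied}(N)\le L_{\rm tied}(N).$$

## 3 Main Results

### 3.1 A Leverage-Score Lower Bound

For $d>2N$, let $\nu$ be the unique positive solution of
$$2N=\sum_{i=1}^d\frac{p_i}{p_i+\nu}.\tag{3}$$
This is the fixed point of Enoch and Dohmatob (2026), evaluated at twice the width.

**Proposition 1.** *Let $p_1,\ldots,p_d$ be any positive frequencies summing to one, with $d>2N$. Under Assumption 1(ii), for every $r\ge1$,*
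$$\boxed{L_r(N)\ \ge\ \frac{\pi_0}{2^{r+3}}\,N\nu^{r+1}.}$$

For Zipf frequencies and $d\ge8N$, we show in Appendix A.2 that $N\nu\asymp T(N)$, the loss of an affine decoder. Each probe can therefore improve on that loss by at most one factor of order $\nu$. The obstruction comes from inputs on which at most $r+1$ features are active.

### 3.2 Sketch of Proof of Proposition 1

Restrict the inputs to a set $I$ of features. The leverage scores $h_i$ of the corresponding rows of $\Omega$ sum to at most $N$, so their deficits sum to at least $|I|-N$.

When feature $i$ and $r$ other features are active, their values can be changed along a direction that the $r$ probes cannot see. The coordinates of this direction are minors of the probe matrix. By the Cauchy–Binet formula, the resulting errors on feature $i$ add up to at least a constant times $1-h_i$.

Now include each feature in $I$ with probability $p_i/(p_i+\nu)$. The expected total deficit is at least $N$. Comparing these inclusion probabilities with the true frequencies costs one factor of $\nu$ per active feature. Appendix A.1 gives the full proof.

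### 3.3 Explicit Scaling Laws

Without weight tying, Proposition 1 is sharp.

**Theorem 1.** *Under Assumption 1, fix $r\ge1$ and let $d\ge8N$. Then*
$$\boxed{L_r(N)\asymp N\nu^{r+1},\qquad L_{\rm untied}(N)\asymp N\nu^2.}$$
*Explicitly:*

- *(i) **(Sub-critical exponent.)** If $0\le\alpha<1$, then $L_r(N)\asymp N^{-r}$.*
- *(ii) **(Critical exponent.)** If $\alpha=1$, then $L_r(N)\asymp N^{-r}\big(\log(d/N)/\log d\big)^{r+1}$.*
- *(iii) **(Super-critical exponent.)** If $\alpha>1$, then $L_r(N)\asymp N^{-((r+1)\alpha-1)}$.*

An untied network can make all interference nonpositive, so that its inactive outputs vanish without a bias. A tied network has much less freedom, because $\Omega\Omega^\top$ is positive semidefinite. It needs negative biases, and these distort the active outputs. Our second theorem determines the cost.

**Theorem 2.** *Under Assumption 1, let $d\ge N^2$.*

- *(i) **(Flat frequencies.)** If $0\le\alpha\le1$ and $d\le N^\gamma$ for a fixed $\gamma\ge2$, then*
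$$\boxed{L_{\rm tied}(N)\asymp\frac1N\Big(\frac{\log N}{\log\log N}\Big)^2.}$$
- *(ii) **(Moderate decay.)** If $1<\alpha<5/3$, then*
$$\boxed{L_{\rm tied}(N)\asymp N^{-(3\alpha-1)/2}.}$$
- *(iii) **(Fast decay.)** If $\alpha>5/3$, then*
$$\boxed{L_{\rm tied}(N)\asymp N^{-(\alpha+1/3)}.}$$

*At $\alpha=5/3$, we have $N^{-2}\lesssim L_{\rm tied}(N)\lesssim N^{-2}\log^3N$.*

For $\alpha>1$, two groups of features compete. Those of rank about $N$ have total frequency of order $N^{1-\alpha}$ and need biases of order $N^{-2/3}$. Those of rank about $N^{3/2}$ have total frequency of order $N^{3(1-\alpha)/2}$ and need biases of order $N^{-1/2}$. Frequency times squared bias gives the two laws, which cross at $\alpha=5/3$.

For $\alpha\le1$, the biases must also protect polynomially many inactive outputs against rare inputs with about $\log N/\log\log N$ active features. This produces the correction in (i).

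### 3.4 Polynomial Vocabularies

Take $d=\lceil N^\gamma\rceil$ with $\gamma\ge2$. For each decoder class, the width exponent $\lim_{N\to\infty}\log(1/L)/\log N$ exists and does not depend on $\gamma$.

| Decoder | $0\le\alpha\le1$ | $1\le\alpha\le5/3$ | $\alpha\ge5/3$ |
|---|---|---|---|
| Affine (known) | $0$ | $\alpha-1$ | $\alpha-1$ |
| Tied ReLU | $1$ | $(3\alpha-1)/2$ | $\alpha+1/3$ |
| Untied ReLU | $1$ | $2\alpha-1$ | $2\alpha-1$ |
| $r$ probes | $r$ | $(r+1)\alpha-1$ | $(r+1)\alpha-1$ |

## 4 Comparison with Reported Exponents

**The inverse-width law.** The exponent $1$ reported by Liu et al. (2025) is optimal for the tied model exactly when $\alpha\le1$. This range includes the value $\alpha=1$ associated with natural language. Within it, neither untying the weights nor changing the activation improves the exponent.

**The exponent $2(\alpha-1)$.** This value equals the tied exponent only at $\alpha=7/3$. For $1<\alpha<7/3$, our networks do polynomially better. For $\alpha>7/3$, no choice of weights attains it, because the first $O(N)$ features already cost more than the entire tail beyond $N^2/2$.

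**Scope.** We ran no experiments. The systematic scan of Liu et al. uses trained networks with $d=1000$ and $10\le N\le100$, so it need not show the asymptotic exponents of the global optimum. Our lower bounds apply to the output of every training algorithm. Our upper bounds show that good weights exist, and leave open whether training finds them.

## 5 Concluding Remarks

The width exponent depends on both the frequency distribution and the decoder. A single fixed point gives the loss of affine decoders, $N\nu$, and that of $r$-probe decoders, $N\nu^{r+1}$. Weight tying adds a geometric constraint and a second transition at $\alpha=5/3$.

**Future Directions.** The leading constants and the logarithmic factor at $\alpha=5/3$ remain open. Our untied networks use weights as large as $d^2$, so norm constraints or noise in the hidden layer may affect Theorem 1. It would also be useful to know which exponents gradient descent reaches.

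**AI use statement.** The results and text of this paper were produced by an AI model.

## References

- Balla, I. (2023). Small codes. arXiv:2305.19047.
- Basu Roy Chowdhury, M., and Weiner, E. M. (2026). Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538.
- Borobia, H., Seguí-Mas, E., and Tormo-Carbó, G. (2026). Near-floor geometry is generic: Leverage dispersion in trained overcomplete codes. arXiv:2605.01192.
- Cabannes, V., Dohmatob, E., and Bietti, A. (2024). Scaling laws for associative memories. *ICLR*.
- Calderbank, R., and Kantor, W. M. (1986). The geometry of two-weight codes. *Bull. London Math. Soc.*
- Cormode, G., and Muthukrishnan, S. (2005). An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*.
- Cowsik, A., Dolev, K., and Infanger, A. (2024). The Persian rug: Solving toy models of superposition using large-scale symmetries. Preprint.
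- Delsarte, P., Goethals, J.-M., and Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata*.
- Denniston, R. H. F. (1969). Some maximal arcs in finite projective planes. *J. Combin. Theory*.
- DeVore, R. (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity*.
- Elhage, N., et al. (2022). Toy models of superposition. *Transformer Circuits Thread*.
- Enoch, J., and Dohmatob, E. (2026). Exact scaling laws for a random-features bigram model. arXiv:2610.19281.
- Ganguly, S. (2007). Counting distinct items over update streams. *Theoret. Comput. Sci.*
- Garg, N., Kleinberg, J., and Peng, K. (2026). How many features can a language model store under the linear representation hypothesis? Preprint.
- Guo, L., Liu, Y., and Gore, J. (2026). Emergent phases of superposition: From partial to full representation. arXiv:2609.36455.
- Kaplan, J., et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
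- Kautz, W., and Singleton, R. (1964). Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*.
- Liu, Y., Liu, Z., and Gore, J. (2025). Superposition yields robust neural scaling. *NeurIPS*. arXiv:2505.10465.
- Michaud, E., Liu, Z., Girit, U., and Tegmark, M. (2023). The quantization model of neural scaling. *NeurIPS*.
- Räty, E., Sudakov, B., and Tomon, I. (2023). Positive discrepancy, MaxCut, and eigenvalues of graphs. Preprint.
- Scherlis, A., et al. (2022). Polysemanticity and capacity in neural networks. Preprint.
- Shi, D., Li, X., Han, A., and Hernández-Lobato, J. M. (2026). Feature superposition in neural networks: From theory to practice. arXiv:2609.06862.
- Welch, L. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*.

# Appendix

## A Proof of Main Results

### A.1 Proof of Proposition 1

Fix an $r$-probe network with loss $L$. For $i\notin J$, define
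$$e(i,J):=\mathbb E\big[(y_i-x_i)^2\mid\text{the active set is }J\cup\{i\}\big].$$

**Step 1: From Leverage Deficits to Errors.** Fix $I\subseteq[d]$ and let $\Omega_I$ consist of the rows of $\Omega$ indexed by $I$. Let $(h_i)_{i\in I}$ be the diagonal of the orthogonal projection onto the column space of $\Omega_I$. Then $\sum_{i\in I}h_i\le N$. We claim that, for each $i\in I$,
$$\sum_{J\subseteq I\setminus\{i\},\ |J|\le r}e(i,J)\ \ge\ 2^{-(r+3)}(1-h_i).\tag{4}$$

Let $A\in\mathbb R^{I\times\rho}$ have orthonormal columns spanning the column space of $\Omega_IU_i^\top$, so that $\rho\le r$. For inputs supported on $I$, the output $y_i$ depends only on $A^\top x_I$. The column space of $A$ lies in that of $\Omega_I$, so the $i$th row $a_i$ of $A$ satisfies $\|a_i\|^2\le h_i$.

Write $A_J$ for the submatrix with rows in $J$. The Cauchy–Binet formula gives
$$\sum_{|J|=\rho}(\det A_J)^2=1,\qquad \sum_{|J|=\rho,\ i\notin J}(\det A_J)^2=\det(\mathrm{Id}-a_ia_i^\top)\ge1-h_i.\tag{5}$$
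An empty determinant equals one, which covers the case $\rho=0$.

Fix $J$ in the second sum. The signed maximal minors of $A_{J\cup\{i\}}$ form a vector $z\in\mathbb R^{J\cup\{i\}}$ with
$$A_{J\cup\{i\}}^\top z=0,\qquad |z_i|=|\det A_J|,\qquad\|z\|_\infty\le1.$$
Given the active set $J\cup\{i\}$, the vector $v$ of active values is uniform on $[0,2]^{\rho+1}$. With probability at least $2^{-(\rho+1)}$, the point $v+z$ also lies in this cube. The two points give the same output $y_i$, and
$$(y_i-v_i)^2+(y_i-v_i-z_i)^2\ge z_i^2/2.$$
Integrate over these $v$. Each term on the left contributes at most $e(i,J)$, so
$$e(i,J)\ge2^{-(\rho+3)}(\det A_J)^2.$$
Summing over $J$ and using (5) proves (4).

**Step 2: Sampling at the Fixed Point.** Sum (4) over $i\in I$. The right side is at least $2^{-(r+3)}(|I|-N)$, and the numbers $e(i,J)$ do not depend on $I$.

Now include each $i$ in $I$ independently with probability $\theta_i:=p_i/(p_i+\nu)$. By (3), $\mathbb E|I|=2N$. Taking expectations gives
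$$2^{-(r+3)}N\le\sum_i\ \sum_{J\not\ni i,\ |J|\le r}e(i,J)\prod_{j\in J\cup\{i\}}\theta_j.$$
We have $\theta_j\le p_j/\nu$, and summing this inequality shows that $\nu\le1/(2N)<1$. By (2), the right side is therefore at most $\nu^{-(r+1)}L/\pi_0$. $\square$

### A.2 Proof of Theorem 1

**Step 1: The Fixed Point.** Equation (3) gives $2N\le N+T(N)/\nu$. It also forces $p_{4N}\le\nu$, since otherwise its first $4N$ terms would each exceed $1/2$. Hence $2N\ge T(4N)/(2\nu)$, and
$$T(4N)/4\le N\nu\le T(N).$$
As $d\ge8N$, equation (1) gives $N\nu\asymp T(N)$. Proposition 1 now proves all the lower bounds. It remains to construct a network with loss $\lesssim T(N)^{r+1}/N^r$.

**Step 2: The Network.** Let $B$ be the power of two with $N/(8r^2)<B\le N/(4r^2)$. Give each of the first $B$ features its own coordinate, so that it is recovered exactly. Divide the other features into groups
$$I_s:=(B^s,B^{s+1}]\cap[d]\quad(1\le s<r),\qquad I_r:=(B^r,\infty)\cap[d].$$
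Assign a word $g(i)\in\mathbb F_B^r$ to each of these features, as follows.

- For $s<r$, choose a uniformly random injection from $I_s$ into the $B^{s+1}$ polynomials of degree at most $s$ over $\mathbb F_B$. Evaluate each polynomial at $r$ fixed distinct points.
- For $s=r$, choose independent uniform words.

In both cases, the words of two distinct features of $I_s$ agree in at most $s$ positions.

A *bucket* is a set $\{j\in I_s:g_a(j)=c\}$, with $s,a\in[r]$ and $c\in\mathbb F_B$. For each bucket, the encoder stores the three sums $\sum_jx_j$, $\sum_jjx_j$ and $\sum_jj^2x_j$. The total width is at most $B+3r^2B\le N$.

For $i\in I_s$, define the probes and the output by
$$z_{i,a}:=\sum_{j\in I_s:\ g_a(j)=g_a(i)}\big(1-(i-j)^2\big)x_j,\qquad y_i:=\max(0,z_{i,1},\ldots,z_{i,r}).$$
Each probe is linear in the stored sums. For $r=1$, this is an untied ReLU network with zero bias.

**Step 3: Its Loss.** We always have $z_{i,a}\le x_i$, with equality if no other feature in that bucket is active. Thus $0\le y_i\le x_i\le2$. An error requires that $i$ be active and that each of its $r$ buckets contain another active feature.

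Suppose this happens. Choose one such feature for each position $a$, and group the positions by the feature chosen. This gives a partition of $[r]$ into parts of sizes $a_1,\ldots,a_m\le s$, together with distinct active features $j_1,\ldots,j_m\in I_s\setminus\{i\}$. The word $g(j_l)$ agrees with $g(i)$ on the $l$th part. In particular, $m\ge r/s$.

Fix the partition and the features, and reveal the words one at a time. For $s<r$, the probability of these agreements is at most
$$\prod_{l=1}^m\frac{B^{s+1-a_l}}{B^{s+1}-r}\le2^rB^{-r}.$$
For $s=r$ it equals $B^{-r}$. A union bound shows that the loss on $I_s$, averaged over the words, is
$$\lesssim B^{-r}\sum_{r/s\le m\le r}p(I_s)^{m+1}\lesssim B^{-r}\,T(B^s)^{1+r/s}.$$

Finally, $T(B^s)\lesssim T(B)^s$. This is trivial for $s=1$ and follows from (1) for $\alpha\ne1$. If $\alpha=1$ and $s\ge2$, then either $d\le B^2$ and the left side vanishes, or $d>B^2$ and $T(B)\asymp1$.

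The average total loss is therefore
$$\lesssim B^{-r}\sum_{s=1}^rT(B)^{s+r}\lesssim N^{-r}T(N)^{r+1}.$$
Some choice of words achieves this bound. $\square$

### A.3 Proof of Theorem 2: Lower Bounds

Fix a tied network with loss $L$, which is positive by Proposition 1. Put $G:=\Omega\Omega^\top$ and $\ell_i:=\mathbb E(y_i-x_i)^2$.

**Step 1: Well-Reconstructed Features.** For a set $I$ of features, to be chosen later, define
$$\eta^2:=2L/p(I),\qquad I':=\{i\in I:\ell_i\le\eta^2p_i\}.$$
Since $\sum_i\ell_i=L$, we have $p(I')\ge p(I)/2$. The lower bounds that we will prove for $\eta$ tend to zero with $N$. We may therefore assume that $\eta$ is below any fixed positive constant.

Let $i\in I'$. The event that only $i$ is active gives, by (2),
$$\frac12\int_0^2\big(\mathrm{ReLU}(G_{ii}v+b_i)-v\big)^2\,dv\le\eta^2/\pi_0.$$
Recall that $G_{ii}\ge0$. If $G_{ii}+b_i\le0$, the output vanishes on $[0,1]$ and the left side is at least $1/6$, which is impossible for small $\eta$. So the argument of the ReLU is positive on $[1,2]$, and
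$$\int_1^2\big((G_{ii}-1)v+b_i\big)^2\,dv\lesssim\eta^2.$$
This integral is a positive definite quadratic form in $(G_{ii}-1,b_i)$. Hence there is a constant $C_0\ge8$ such that $\beta:=C_0\eta$ satisfies
$$|G_{ii}-1|\le\beta/8,\qquad|b_i|\le\beta/8\qquad(i\in I').$$
We may assume $\beta\le1/8$. By definition,
$$L\asymp p(I)\,\beta^2.\tag{6}$$

For $i,j\in I'$, set $\Gamma_{ij}:=G_{ij}/\sqrt{G_{ii}G_{jj}}$. This matrix is positive semidefinite, has unit diagonal, and has rank at most $N$. Whenever $\Gamma_{ij}\ge0$, we have $G_{ij}\ge\Gamma_{ij}/2$.

Suppose that $j\ne i$ and $\Gamma_{ij}\ge\beta$. If only $j$ is active and $v_j\ge1$, then $x_i=0$ and $y_i\ge\Gamma_{ij}/4$. These events are disjoint for different $j$ and have probability at least $\pi_0p_j/2$. Thus
$$\sum_{j\in I'\setminus\{i\}:\ \Gamma_{ij}\ge\beta}p_j\Gamma_{ij}^2\ \lesssim\ \ell_i\ \le\ \beta^2p_i.\tag{7}$$

**Step 2: Features of Rank About $N$.** Let $\alpha>1$, and take $I=(K,2K]$ with $K=\lceil2^{\alpha+4}\rceil N$. Frequencies in $I$ differ by a factor of at most $2^\alpha$, so $|I'|\ge K/2^{\alpha+1}\ge8N$. In this step, restrict $\Gamma$ to exactly $8N$ elements of $I'$.

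Let $E$ keep the off-diagonal entries of $\Gamma$ that are at least $\beta$, with zeros elsewhere. By (7), $\|E\|_F^2\lesssim\beta^2N$. If $\|E\|_F>1$, then $\beta\gtrsim N^{-1/2}$. Otherwise, consider
$$M:=\beta\mathbf 1\mathbf 1^\top+\mathrm{Id}-\Gamma+E.$$
This matrix is symmetric with nonnegative entries, so $\operatorname{tr}M^3\ge0$. Moreover,
$$M\preceq\beta\mathbf 1\mathbf 1^\top+2\,\mathrm{Id}-\Gamma\preceq\beta\mathbf 1\mathbf 1^\top+2\,\mathrm{Id}.$$
Its largest eigenvalue is at most $8\beta N+2$, and the others are at most $2$. The cubes of its positive eigenvalues therefore sum to at most $(8\beta N+2)^3+64N$.

Let $\Pi$ project orthogonally onto an $N$-dimensional subspace containing the range of $\Gamma$. Then
$$\operatorname{tr}(\Pi M)\le8\beta N+2N-8N\le-5N.$$
By Ky Fan's minimum principle, the $N$ smallest eigenvalues of $M$ sum to at most $-5N$. By Hölder's inequality, the absolute cubes of its negative eigenvalues sum to at least $125N$.

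It follows that $(8\beta N+2)^3\ge61N$. In both cases $\beta\gtrsim N^{-2/3}$. Since $p(I)\asymp N^{1-\alpha}$, equation (6) yields
$$L\gtrsim N^{-(\alpha+1/3)}.\tag{8}$$

**Step 3: Features Beyond Rank $N^{3/2}$.** Now let $\alpha\ge0$ be arbitrary, and apply Step 1 to $I=\{i\in[d]:i>N^{3/2}\}$. Put $\mu_i:=p_i/p(I')$ for $i\in I'$. Then
$$\max_i\mu_i\lesssim N^{-3/2}.$$
For $\alpha>1$ this follows from (1). For $\alpha\le1$ it follows from $p_i\le1/i$ and $p(I)\asymp1$, where we use $d\ge N^2$.

Draw $i,j$ independently from $\mu$ and set $X:=\Gamma_{ij}$. Both $\Gamma$ and its entrywise cube are positive semidefinite, so $\mathbb EX\ge0$ and $\mathbb EX^3\ge0$. The symmetric matrix $(\sqrt{\mu_i\mu_j}\,\Gamma_{ij})$ has trace one and rank at most $N$, so $\mathbb EX^2\ge1/N$.

Write $X_\pm$ for the positive and negative parts of $X$. By Cauchy–Schwarz and the two odd-moment inequalities,
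$$(\mathbb EX_\pm^2)^2\le\mathbb EX_\pm\cdot\mathbb EX_\pm^3\le\mathbb EX_+\cdot\mathbb EX_+^3.$$
Consequently,
$$\mathbb EX_+\cdot\mathbb EX_+^3\ge\frac1{4N^2}.\tag{9}$$
Dividing (7) by $\beta^2$, and including the event $i=j$, also gives
$$\mathbb P(X\ge\beta)\lesssim\sum_i\mu_i^2\lesssim N^{-3/2}.\tag{10}$$

Suppose that some $t>0$ satisfies
$$\mathbb EX_+^a\lesssim t^a+N^{-3/2}\qquad\text{for }a=1,3.\tag{11}$$
Then $t\gtrsim N^{-1/2}$. Indeed, if $t\le N^{-1/2}$, then (9) gives $N^{-2}\lesssim(t+N^{-3/2})N^{-3/2}$.

Since $X\le1$, equation (10) shows that (11) holds with $t=\beta$. For $\alpha>1$, equations (1) and (6) therefore give
$$L\gtrsim T(N^{3/2})/N\asymp N^{-(3\alpha-1)/2}.$$
Together with (8), this proves the lower bounds for all $\alpha>1$.

**Step 4: The Correction for $\alpha\le1$.** Keep the notation of Step 3, and set
$$k:=\Big\lfloor\frac{\log N}{4\log\log N}\Big\rfloor,\qquad t:=\beta/k.$$
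Note that $k^{4k}\le N$. For $i\in I'$, let $Q_i:=\{j\in I'\setminus\{i\}:\Gamma_{ij}\ge t\}$.

Consider the event that exactly $k$ features are active, all in $Q_i$ and all with values at least one. On this event, $x_i=0$ and $y_i\ge kt/2-\beta/8\ge\beta/4$. Every frequency in $Q_i$ is at most $N^{-3/2}$. Summing (2) over ordered tuples of distinct features shows that the event has probability at least
$$\pi_0\,\frac{\big(p(Q_i)-kN^{-3/2}\big)_+^k}{2^k\,k!}.$$
On the other hand, $\ell_i\le\eta^2p_i\le\beta^2N^{-3/2}/64$. Using $k!\le k^k$, we obtain
$$\bigg(\frac{(p(Q_i)-kN^{-3/2})_+}{2k}\bigg)^k\le\frac{N^{-3/2}}{4\pi_0}\le\frac1N\le k^{-4k}.$$
Thus $p(Q_i)\le3k^{-3}$ for large $N$. Since $p(I')\asymp1$, it follows that $\mathbb P(t\le X<\beta)\lesssim k^{-3}$.

For $a=1,3$, this bound and (10) give
$$\mathbb EX_+^a\lesssim t^a+\beta^ak^{-3}+N^{-3/2}\lesssim t^a+N^{-3/2}.$$
This is (11), so $\beta=kt\gtrsim k/\sqrt N$. By (6), $L\gtrsim k^2/N$. $\square$

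### A.4 Proof of Theorem 2: Upper Bounds

We place groups of features in mutually orthogonal subspaces, so that their losses add.

**Step 1: The Loss of One Group.**

**Lemma 1.** *Let $I$ be a set of at most $K$ features, with total frequency $P$. Give them unit embedding vectors orthogonal to those of all other features. Suppose that their inner products satisfy $\Gamma_{ij}\le\varepsilon$ for $i\ne j$, where $\varepsilon\ge0$. Let $k\ge1$ be an integer with $KP^k\le k!$, and give each feature the bias $-2k\varepsilon$. Then*
$$\sum_{i\in I}\ell_i\ \lesssim\ k^2\varepsilon^2P+\sum_{i,j\in I,\ i\ne j}p_ip_j\Gamma_{ij}^2.$$

*Proof.* The interference $Z_i:=\sum_{j\in I\setminus\{i\}}\Gamma_{ij}x_j$ is independent of $x_i$. Since $\mathbb Ex_j=p_j$, $\mathbb Ex_j^2=4p_j/3$ and $P\le1$,
$$\mathbb EZ_i^2\le\frac43\sum_{j\ne i}p_j\Gamma_{ij}^2+\Big(\sum_{j\ne i}p_j\Gamma_{ij}\Big)^2\le\frac73\sum_{j\ne i}p_j\Gamma_{ij}^2.$$
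When $i$ is active, $|y_i-x_i|\le|Z_i|+2k\varepsilon$. The errors on active features therefore obey the stated bound.

Let $S$ be the number of active features in $I$. When $i$ is inactive, $y_i\le2\varepsilon(S-k)_+$. Since $\mathbb P(S=s)\le P^s/s!$,
$$\mathbb E(S-k)_+^2\le\frac{P^{k+1}}{k!}\sum_{j\ge1}\frac{j^2}{j!}.$$
The inactive features thus contribute $\lesssim K\varepsilon^2P^{k+1}/k!\le\varepsilon^2P$. $\square$

**Step 2: Two Classical Codes.** Part (a) below is the polynomial code, and part (b) comes from Denniston's arcs. We include proofs for completeness.

**Lemma 2.** *(a) For fixed $A>0$ and $m\ge16$, there are at least $m^A$ unit vectors in $\mathbb R^m$ with pairwise inner products in $[0,\,2\lceil4A\rceil/\sqrt m]$.*

*(b) If $m\ge8K^{2/3}$, there are $K$ unit vectors in $\mathbb R^m$ whose inner products satisfy*
$$\Gamma_{ij}\le\frac{16K^{1/3}}m\quad(i\ne j),\qquad\sum_{j\ne i}\Gamma_{ij}^2\le\frac{64K}m.$$

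*Proof.* (a) Let $q$ be the power of two with $m/4<q^2\le m$, and put $D=\lceil4A\rceil$. To each polynomial of degree at most $D$ over $\mathbb F_q$, assign the indicator of its graph divided by $\sqrt q$. This gives a family of $q^{D+1}\ge m^A$ unit vectors. Two graphs share at most $D$ points, so the inner products lie in $[0,D/q]$.

(b) If $m\ge K$, use orthonormal vectors. Otherwise, let $q$ be the power of two with $K\le q^3<8K$. Let $n$ be the largest power of two with $nq^2\le m$. Then $2\le n\le q$.

Choose an additive subgroup $V\subseteq\mathbb F_q$ of order $n$. Choose $\lambda\in\mathbb F_q$ such that $t^2+t+\lambda$ has no root in $\mathbb F_q$. The form $Q(z):=z_1^2+z_1z_2+\lambda z_2^2$ then vanishes only at zero. Define
$$\mathcal Z:=\{z\in\mathbb F_q^2:Q(z)\in V\}.$$

We claim that every affine line meets $\mathcal Z$ in at most $n$ points. On a line through the origin, $t\mapsto Q(tz)=t^2Q(z)$ is a bijection, so there are exactly $n$ such points. Counting over these $q+1$ lines also gives
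$$|\mathcal Z|=1+(q+1)(n-1)=nq-q+n.$$
On a line $\{z+tz'\}$ that misses the origin, we have $\det(z,z')\ne0$ and
$$Q(z+tz')=Q(z)+t\det(z,z')+t^2Q(z').$$
The last two terms define an additive map of $t$ with a kernel of size two. Its image $F_0$ is a subgroup of index two. So $Q$ takes each value in one coset of $F_0$ exactly twice. That coset omits zero, and therefore equals $\mathbb F_q\setminus F_0$. The line contains $2|V\setminus F_0|\in\{0,n\}$ points of $\mathcal Z$, which proves the claim.

Let $\mathcal C:=\{(tz,t):z\in\mathcal Z,\ t\ne0\}\subseteq\mathbb F_q^3$. Its size is $(q-1)|\mathcal Z|$, so
$$m/8\le nq^2/4\le|\mathcal C|\le nq^2\le m.$$
Let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For $\xi\in\mathbb F_q^3$, define the unit vector
$$w_\xi:=|\mathcal C|^{-1/2}\big(\psi(\xi\cdot c)\big)_{c\in\mathcal C}.$$
Suppose $\xi-\xi'=(a,a_0)\ne0$, with $a\in\mathbb F_q^2$. The set $\{z:a\cdot z+a_0=0\}$ is a line or is empty. Summing first over $t$ gives
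$$|\mathcal C|\,\langle w_\xi,w_{\xi'}\rangle=q\,\#\{z\in\mathcal Z:a\cdot z+a_0=0\}-|\mathcal Z|\le q-n.$$
Hence $\langle w_\xi,w_{\xi'}\rangle\le8q/m\le16K^{1/3}/m$. By Parseval's identity,
$$\sum_{\xi'}\langle w_\xi,w_{\xi'}\rangle^2=q^3/|\mathcal C|\le64K/m.$$
Keep any $K$ of these vectors. $\square$

**Step 3: The Case $\alpha\le1$.** Put all $d\le N^\gamma$ features in one group and use Lemma 2(a), so that $0\le\Gamma_{ij}\le\varepsilon\lesssim N^{-1/2}$. Let $k$ be the least integer with $k!\ge d$. Then $k\lesssim\log N/\log\log N$. Lemma 1 gives a loss $\lesssim k^2/N$, as required.

**Step 4: The Case $\alpha>1$.** Put $K_0:=\lfloor N/4\rfloor$ and $K_j:=2^jK_0$. Let $J$ be the largest integer with $K_J\le cN^{3/2}$, where $c>0$ is a small constant chosen below. Then $K_J\asymp N^{3/2}$ and $J\asymp\log N$. We divide the features into four ranges, each intersected with $[d]$.

*Ranks up to $K_0$.* Give these features private coordinates and zero bias. They use at most $N/4$ dimensions and incur no loss.

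*Ranks from $K_0$ to $K_J$.* For $0\le j<J$, give the group $(K_j,2K_j]$ a subspace of dimension $m_j:=\lfloor w_jN/2\rfloor$. If $\alpha\ne5/3$, the weights are
$$w_j:=c_1\big(2^{-\delta j}+2^{-\delta(J-j)}\big),\qquad\delta:=\min\Big\{\frac12,\ \alpha-1,\ \frac{|\alpha-5/3|}3\Big\}.$$
If $\alpha=5/3$, they are $w_j:=c_1\big(1/J+2^{-(J-j)/2}\big)$. Choose $c_1>0$, depending only on $\alpha$, so that $\sum_jw_j\le1$. These groups then use at most $N/2$ dimensions.

In both cases $w_j\ge c_12^{-(J-j)/2}$, whereas $K_j^{2/3}\le c^{2/3}N2^{-2(J-j)/3}$. For small enough $c$, it follows that
$$m_j\ge w_jN/4\ge8K_j^{2/3}.$$
We can therefore use the vectors of Lemma 2(b) in each group.

The frequencies in group $j$ are at most $K_j^{-\alpha}$, and their total is at most $K_j^{1-\alpha}$. Lemma 1 applies with $k=\lceil1/(\alpha-1)\rceil$. The total loss of these groups is
$$\lesssim\ \sum_{j<J}\frac{K_j^{5/3-\alpha}}{w_j^2N^2}+\sum_{j<J}\frac{K_j^{2-2\alpha}}{w_jN}.\tag{12}$$

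If $\alpha<5/3$, use $w_j\gtrsim2^{-\delta(J-j)}$ in the first sum. It is bounded by a geometric series of order $K_J^{5/3-\alpha}/N^2\asymp N^{-(3\alpha-1)/2}$.

If $\alpha>5/3$, use $w_j\gtrsim2^{-\delta j}$ instead. The first sum is then $\lesssim K_0^{5/3-\alpha}/N^2\asymp N^{-(\alpha+1/3)}$.

In both cases, $w_j\gtrsim2^{-\delta j}$ bounds the second sum by a constant times $N^{1-2\alpha}\le N^{-(3\alpha-1)/2}$.

If $\alpha=5/3$, then $w_j\gtrsim1/J$ shows that (12) is $\lesssim N^{-2}J^3+N^{-7/3}J\lesssim N^{-2}\log^3N$.

*Ranks from $K_J$ to $N^A$, where $A:=2\alpha/(\alpha-1)$.* Use Lemma 2(a) in $\lfloor N/4\rfloor$ further dimensions, with exponent $A+1$. The total frequency is $P\lesssim N^{-3(\alpha-1)/2}$, so $N^AP^k\le1$ for a constant $k$. By Lemma 1, the loss is $\lesssim P/N\lesssim N^{-(3\alpha-1)/2}$.

*Ranks beyond $N^A$.* Give these features zero vectors and zero bias. Their loss is $\frac43T(N^A)\lesssim N^{-2\alpha}$.

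The total width is at most $N$. Adding the four contributions gives
$$L_{\rm tied}(N)\lesssim N^{-(3\alpha-1)/2}+N^{-(\alpha+1/3)}$$
for $\alpha\ne5/3$, and $L_{\rm tied}(N)\lesssim N^{-2}\log^3N$ for $\alpha=5/3$. Together with Appendix A.3, this proves Theorem 2. $\square$
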